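# Counting the Most Interesting Rules: How Long Can a Border Be by Chance?

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayardo and Agrawal showed that a best rule under many interestingness metrics can be found on the support/confidence border. We ask what the number of points on this border says about the data. We allow arbitrary attribute values and assume that the class labels are independent, each taking either value with probability at least $\eta$. Consider any $M$ rules over $n$ records, fixed before the labels are drawn and including the rule with empty antecedent. We show that the expected number of border points is $O(\eta^{-1}\log^2(nM))$ times one plus the expected area between the border and the base confidence. This factor is optimal up to a constant.

For fair-coin labels and conjunctions over $m$ categorical attributes, with $m$ at least a large constant times $\log n\log\log n$, we show that the worst-case expected number of border points is $\Theta(\min\{n,\,m^{5/2}\sqrt n\})$. Chance alone can therefore produce a border of linear length, and on the order of $n^{1/5}$ attributes are necessary and sufficient for this.

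## 1. Introduction

An optimized rule miner can return one rule that is best under one metric, or it can return the whole trade-off between support and confidence. Bayardo and Agrawal [1] advocated the second approach. They showed that the upper support/confidence border holds a best rule under confidence, lift, conviction, gain, and several other metrics. They also counted the rules on the border, finding between 7 and 702 on data-sets of up to 67,557 records.

How should such a count be read? A long border offers many distinct trade-offs, and it is tempting to take this as a sign that the attributes say a lot about the class. But a data-set whose labels are coin flips has a border too. In this paper, we ask how long that border can be, and more generally how strong the rules must be for a border of a given length to arise.

For adversarial labels, length implies almost nothing about strength. We show that this changes once the labels are independent and each has some uncertainty. The expected length is then bounded by the expected area under the border, up to a factor that depends only on the noise level and the logarithms of the numbers of records and rules. We call this the *area law*. It needs no assumption on the attributes, and it applies to conjunctions, disjunctions, and numeric ranges alike.

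We then construct categorical data-sets that attain the area law. For fair-coin labels, with $n$ records and $m$ attributes (not too few), the two results give the worst-case order $\min\{n,m^{5/2}\sqrt n\}$. The exponent $5/2$ has two sources. Chance fluctuations supply about $\sqrt{mn}$ distinct values of gain, and about $m^2$ rules can tie at each value without any of them being dominated.

## 2. Preliminaries

### 2.1 Problem Statement

The data-set is $D=\{1,\dots,n\}$, with $n\ge3$. Record $i$ has a *label* $Y_i\in\{0,1\}$, equal to 1 if it satisfies the consequent. We identify a rule with its *cover*, the set of records satisfying its antecedent, and we discard empty covers. For a cover $A$,

$$\operatorname{sup}(A)=\sum_{i\in A}Y_i,\qquad \operatorname{conf}(A)=\frac{\operatorname{sup}(A)}{|A|}.$$

Let $\mathcal F$ be the family of available covers. We assume throughout that:

- $\mathcal F$ does not depend on the labels, and it contains $D$, the cover of the empty antecedent;
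- the labels are independent, and each $p_i=\Pr(Y_i=1)$ lies in $[\eta,1-\eta]$, where $0<\eta\le1/2$.

This model includes arbitrary labels flipped independently with probability $\eta$. After conditioning on the attributes, it also includes a sample from any distribution whose conditional class probabilities lie in $[\eta,1-\eta]$. We write

$$M=|\mathcal F|,\qquad L=\ln(nM)\ge1,\qquad \mu(A)=\mathbb E\operatorname{conf}(A).$$

A rule *dominates* another if its support and confidence are both at least as large and one is strictly larger. Undominated rules are *sc-optimal* [1]. The *border* is the set of their support/confidence pairs, and its *length* $b$ is the number of these pairs. Border points have distinct supports, so $b\le n$.

PROBLEM (BORDER LENGTH): Determine how large $\mathbb E\,b$ can be

(1) in terms of the strength of the rules in $\mathcal F$, and

(2) when the labels are fair coins, unrelated to the attributes.

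### 2.2 Previous Work on Counting Optimal Solutions

The closest results come from the probabilistic analysis of bicriteria optimization, begun by Beier and Vöcking [3]. Take any set of vectors in $\{0,1\}^n$, one arbitrary objective, and one linear objective whose coefficients are independent with densities on $[-1,1]$ bounded by $\phi$. Beier et al. [2] bound the expected number of Pareto optima by $O(n^2\phi)$, and Brunsch and Röglin [5] treat more objectives. Such bounds rule out exponential growth. Our coefficients are single bits, our objective is a ratio, and only bounds below $n$ are informative. We do borrow the plan of [3], which is to show that each new optimum improves on the last by a good margin on average, and then to add up the margins.

Small margins are the subject of anti-concentration inequalities. O'Donnell, Servedio and Tan [9] bound the fraction of the Boolean cube that lies near the boundary of a polytope. Belloni, Fang and Shen [4] bound the probability of a near tie between two Gaussian maxima. As in our bound, the number of competitors enters through its logarithm. These estimates are unconditional, whereas we need one conditioned on the possibly rare event that a particular rule is optimal.

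Rules under random labels have been studied with other aims. Haraguchi et al. [6] ask how many random records are needed before deceptively good patterns disappear. Lopes and Bontempi [8] study the precision-recall curve of a random ranking and the area under it. We know of no published work that relates the length of the border to its area, or that determines its worst-case length under random labels.

### 2.3 Elementary Inequalities

Let $Z$ be a sum of independent mean-zero variables, each at most 1 in absolute value, and let $\sigma^2$ be its variance. Since $e^x\le1+x+\frac34x^2$ for $|x|\le1$,

$$\ln\mathbb E\,e^Z\le\tfrac34\sigma^2. \tag{1}$$

If $\sigma\ge1$, then $\mathbb EZ^4\le3\sigma^4+\sigma^2\le4\sigma^4$, and Hölder's inequality gives $\mathbb E|Z|\ge\sigma/2$. For any constant $c$ we have $\mathbb E|Z|\le\mathbb E|Z+c|+|c|\le2\,\mathbb E|Z+c|$. Thus, for $\sigma\ge1$,

$$\mathbb EZ^4\le4\sigma^4\quad\text{and}\quad\mathbb E|Z+c|\ge\sigma/4. \tag{2}$$

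For bounded random variables $S$ and $H\ge0$ with $\mathbb EH>0$, Jensen's inequality gives

$$\frac{\mathbb E[HS]}{\mathbb EH}\le\ln\frac{\mathbb E[He^S]}{\mathbb EH}. \tag{3}$$

### 2.4 Monotonicity

A function of bits is *increasing* if changing a bit from 0 to 1 never lowers it. An event is increasing if its indicator is. Harris's inequality [7] states that $\mathbb E[fg]\ge\mathbb Ef\cdot\mathbb Eg$ for increasing functions $f,g$ of independent bits.

## 3. The Area Law

### 3.1 Definition

Let $h(s)$ be the highest confidence of any $A\in\mathcal F$ with $|A|\ge s$. Then $h(n)=\operatorname{conf}(D)$ is the base confidence. Define

$$\operatorname{area}=\sum_{s=1}^n\bigl(h(s)-h(n)\bigr).$$

This is the area between the border and the base confidence when the horizontal axis shows antecedent support.

Area is closely tied to the Piatetsky-Shapiro metric, $\text{p-s}(A)=|A|(\operatorname{conf}(A)-\operatorname{conf}(D))$, one of those treated in [1]. Let $\Delta$ be its largest value, attained at $A$. Term $s$ of the sum is always between 0 and $\Delta/s$, and it is at least $\Delta/|A|$ for $s\le|A|$. Hence

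$$\Delta\le\operatorname{area}\le(1+\ln n)\Delta.$$

Without randomness, a border can be long and enclose almost no area. Take $n$ odd, labels $1,0,1,0,\dots,1$, and the prefixes of $D$ as covers. Every prefix of odd length is sc-optimal, so $b=(n+1)/2$, while $\Delta\le1/2$.

### 3.2 Theoretical Implications

We first separate rules whose sizes are close. Let

$$q=\lceil2^{18}L^2/\eta\rceil.$$

For each residue $r$ modulo $q$, let $\mathcal G_r$ consist of $D$ and those $A\in\mathcal F$ with $q\le|A|\le n-q$ and $|A|\equiv r\pmod q$. Two sizes occurring in $\mathcal G_r$ are equal or differ by at least $q$. Fix an ordering of $\mathcal F$ by non-increasing size.

DEFINITION (LEADER): A cover $A\in\mathcal G_r$ other than $D$ is a *leader* if its confidence exceeds that of every earlier member of $\mathcal G_r$ and is at least that of every member of the same size.

OBSERVATION 3.1: The length $b$ is at most $2q$ plus the total number of leaders in $\mathcal G_0,\dots,\mathcal G_{q-1}$.

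Proof: If all labels are 0, then $b=1$. Otherwise every sc-optimal rule has positive support. It therefore has higher confidence than every larger cover, and at least the confidence of every cover of its own size. In particular, distinct border points have distinct cover sizes. At most $2q$ sizes lie outside $[q,n-q]$. For every other border point, the first cover that attains it is a leader. □

Fix $r$. Let $A_1,\dots,A_k$ be the leaders of $\mathcal G_r$ in order, and put $A_0=D$. Sizes strictly decrease and confidences strictly increase along this sequence. Moreover, $A_{j-1}$ has the highest confidence among the members of $\mathcal G_r$ larger than $A_j$, because the first of them to attain that confidence is $D$ or a leader. Define the *margin* and the *predicted margin* of $A_j$ by

$$\gamma(A_j)=|A_j|\bigl(\operatorname{conf}(A_j)-\operatorname{conf}(A_{j-1})\bigr),\qquad 
\bar\gamma(A_j)=|A_j|\bigl(\mu(A_j)-\mu(A_{j-1})\bigr).$$

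Predicted margins may be negative. Keeping their signs allows them to telescope.

LEMMA 3.2: For every outcome of the labels, $\sum_j\gamma(A_j)\le\operatorname{area}$ and $\sum_j\bar\gamma(A_j)\le\mathbb E\operatorname{area}$.

Proof: Let $A(s)$ be the last of $A_0,\dots,A_k$ with size at least $s$. Writing $|A_j|=\sum_{s\le|A_j|}1$ and exchanging sums gives

$$\sum_j\gamma(A_j)=\sum_{s=1}^n\bigl(\operatorname{conf}(A(s))-\operatorname{conf}(D)\bigr),\qquad
\sum_j\bar\gamma(A_j)=\sum_{s=1}^n\bigl(\mu(A(s))-\mu(D)\bigr).$$

Every cover $A$ with $|A|\ge s$ satisfies $\operatorname{conf}(A)\le h(s)$ for all labels, and hence $\mu(A)\le\mathbb Eh(s)$. Both claims follow. □

The main step is to show that, on average, a leader has either a substantial margin or a substantial predicted margin. We prove this in an abstract form.

LEMMA 3.3: Let $X=(X_1,\dots,X_n)$ be independent non-constant bits. Consider a non-empty collection of at most $M$ functions

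$$\varphi_j(X)=c_j+\sum_iu_{ji}X_i,\qquad 0\le u_{ji}\le1,$$

each bounded by $n$ in absolute value and having standard deviation at least $256L$. Write $\bar\varphi_j=\mathbb E\varphi_j$. Let $j^*=j^*(X)$ be any index minimizing $\varphi_j(X)$, and put $\gamma=\varphi_{j^*}(X)$ and $\bar\gamma=\bar\varphi_{j^*}$. If $W$ is an increasing event on which $\gamma\ge0$, then

$$\Pr(W)\le\mathbb E\Bigl[\mathbf 1_W\Bigl(2\gamma+\frac{\bar\gamma}{10L}\Bigr)\Bigr]+\frac1M.$$

Proof: If $\Pr(W)<(nM)^{-2}$, the claim follows from $\bar\gamma\ge-n$ and $(1+n/10)\Pr(W)\le1/M$. So assume $\Pr(W)\ge e^{-2L}$.

*Step 1: weights.* We weight each bit by how far conditioning on $W$ moves it. Put $\pi_i=\mathbb EX_i$, $v_i=\pi_i(1-\pi_i)$, and

$$w_i=\mathbb E[X_i\mid W]-\pi_i,\qquad\theta_i=\min\{1,w_i/v_i\}.$$

Harris's inequality gives $w_i\ge0$. Let

$$S=\sum_i\theta_i(X_i-\pi_i),\qquad Q=\mathbb E[S\mid W]=\sum_i\theta_iw_i\ \ge\ \sum_i\theta_i^2v_i.$$

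By (1) and (3) with $H=\mathbf 1_W$, we have $Q\le\frac34Q+2L$, so $Q\le8L$. (This is a truncated form of the standard level-1 inequality; see Talagrand [10].) Applying (1) again,

$$\ln\mathbb E\exp\Bigl(\sum_ia_i(X_i-\pi_i)\Bigr)\le6L\quad\text{whenever }|a_i|\le\theta_i\text{ for all }i. \tag{4}$$

*Step 2: the weight received by each function.* The positive part $\varphi_j^+$ is increasing and equals $\varphi_j$ on $W$. Harris's inequality and (2) give

$$\sum_iw_iu_{ji}=\mathbb E[\varphi_j\mid W]-\bar\varphi_j\ \ge\ \mathbb E\varphi_j^+-\bar\varphi_j=\frac{\mathbb E|\varphi_j|-\bar\varphi_j}{2}\ \ge\ 32L-\frac{\bar\varphi_j}2.$$

Define

$$T_j=\sum_i\theta_i(1-\pi_i)u_{ji}X_i,\qquad\tau_j=\mathbb ET_j=\sum_i\theta_iv_iu_{ji}.$$

We have $\theta_iv_i=w_i$ unless $\theta_i=1$, and the $w_i$ with $\theta_i=1$ sum to at most $Q$. Therefore

$$\tau_j\ge24L-\bar\varphi_j/2\quad\text{for every }j. \tag{5}$$

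*Step 3: an upper bound on the weight of the minimizer.* Let $H=(1+\gamma)\mathbf 1_W$, and let $X^{(i)}$ be $X$ with bit $i$ set to 0. We claim that

$$H(X)-H(X^{(i)})\ge\mathbf 1_W\,X_i\,u_{j^*i}.$$

Both sides vanish if $X_i=0$ or $X\notin W$, so suppose $X_i=1$ and $X\in W$. If $X^{(i)}\notin W$, the left side is at least 1. If $X^{(i)}\in W$, then $\varphi_{j^*}$ has dropped by $u_{j^*i}$, so the minimum has dropped by at least as much. This proves the claim.

As in the Margulis–Russo formula, $\mathbb E[H(X_i-\pi_i)]=(1-\pi_i)\,\mathbb E[H(X)-H(X^{(i)})]$. This holds because $H(X^{(i)})$ is independent of $X_i$, and the difference vanishes unless $X_i=1$. Multiplying by $\theta_i$ and summing yields

$$\mathbb E[\mathbf 1_WT_{j^*}]\le\mathbb E[HS].$$

Now $H\le n+1\le e^{2L}$ and $\mathbb EH\ge e^{-2L}$. By (3) and (4), $\mathbb E[HS]\le10L\,\mathbb EH$, so

$$\mathbb E[T_{j^*}\mid W]\le10L\bigl(1+\mathbb E[\gamma\mid W]\bigr).$$

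The same two inequalities give

$$\mathbb E[\tau_{j^*}-T_{j^*}\mid W]\le\ln\frac{\sum_j\mathbb E\,e^{\tau_j-T_j}}{\Pr(W)}\le L+6L+2L=9L.$$

Adding the last two displays and using (5), we obtain

$$24L-\tfrac12\mathbb E[\bar\gamma\mid W]\le19L+10L\,\mathbb E[\gamma\mid W].$$

This rearranges to $1\le\mathbb E[2\gamma+\bar\gamma/(10L)\mid W]$, which proves the lemma. □

LEMMA 3.4: The expected number of leaders in $\mathcal G_r$ is at most $1+3\,\mathbb E\operatorname{area}$.

Proof: Fix $A\in\mathcal G_r$ other than $D$. Set $X_i=Y_i$ for $i\in A$ and $X_i=1-Y_i$ otherwise. For $B\in\mathcal G_r$ with $|B|\ge|A|$, let

$$\varphi_B=|A|\bigl(\operatorname{conf}(A)-\operatorname{conf}(B)\bigr).$$

The coefficient of $X_i$ in $\varphi_B$ is $1$ on $A\setminus B$, is $1-|A|/|B|$ on $A\cap B$, is $|A|/|B|$ on $B\setminus A$, and is 0 elsewhere. All of these lie in $[0,1]$. Hence the event $W$ that $A$ is a leader is increasing in $X$.

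When $|B|>|A|$, the squared coefficients sum to

$$\frac{|A|\,|A\triangle B|}{|B|}\ \ge\ \Bigl(\frac1{|A|}+\frac1{|B|-|A|}\Bigr)^{-1}\ \ge\ \frac q2.$$

Each bit has variance at least $\eta/2$, so $\operatorname{Var}\varphi_B\ge\eta q/4\ge(256L)^2$.

Apply Lemma 3.3 to the functions $\varphi_B$ with $|B|>|A|$. On $W$, choose the predecessor of $A$ in the sequence $A_0,A_1,\dots$ as the minimizer, so that $\gamma=\gamma(A)$ and $\bar\gamma=\bar\gamma(A)$. Summing over $A$ and using Lemma 3.2 bounds the expected number of leaders by $(2+\frac1{10L})\,\mathbb E\operatorname{area}+1$. □

Observation 3.1 and Lemma 3.4 give $\mathbb E\,b\le3q(1+\mathbb E\operatorname{area})$, which proves the following.

THEOREM 3.5 (AREA LAW): Under the assumptions of Section 2.1,

$$\mathbb E\,b\ \le\ 2^{20}\,\frac{\ln^2(nM)}{\eta}\,\bigl(1+\mathbb E\operatorname{area}\bigr).$$

### 3.3 Implications for Common Rule Languages

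Some of the area is due to real association and some to chance. To separate the two, let

$$\Delta^*=\max_{A\in\mathcal F}|A|\bigl(\mu(A)-\mu(D)\bigr)$$

be the best Piatetsky-Shapiro value computed from the true probabilities. It is zero when all $p_i$ are equal.

LEMMA 3.6: If $\operatorname{Var}(\operatorname{sup}(A))\le\nu|A|$ for all $A\in\mathcal F$, then

$$\mathbb E\operatorname{area}\le(1+\ln n)\Delta^*+4\sqrt{\nu nL}+4L^2.$$

Proof: Let $\varepsilon_s$ be the maximum of $\operatorname{conf}(A)-\mu(A)$ over covers with $|A|\ge s$. Then $h(s)\le\mu(D)+\Delta^*/s+\varepsilon_s$. For $0<\lambda\le1$, summing (1) over these covers gives $\mathbb E\,e^{\lambda s\varepsilon_s}\le Me^{\lambda^2s\nu}$. Thus $\mathbb E\varepsilon_s\le L/(\lambda s)+\lambda\nu$. With $\lambda=\min\{1,\sqrt{L/(s\nu)}\}$, this is at most $2\sqrt{\nu L/s}+2L/s$. Sum over $s$ and use $1+\ln n\le2L$. □

THEOREM 3.7: Under the assumptions of Section 2.1,

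$$\mathbb E\,b=O\Bigl(\eta^{-1}\bigl(L^{5/2}\sqrt n+\Delta^*L^2\ln n\bigr)\Bigr).$$

Proof: If $L^3>n$, use $b\le n$. Otherwise $L^2\le\sqrt{nL}$, and we combine Theorem 3.5 with Lemma 3.6 for $\nu=1/4$. □

For fixed $\eta$, an expected length far above $L^{5/2}\sqrt n$ therefore requires a rule with real association, of strength $\Delta^*=\Omega(\mathbb E\,b/(L^2\ln n))$. Table 1 gives the bound when there is no association. Its counts for conjunctions hold because a non-empty cover is determined by one of its records and the set of attributes tested.

| Antecedents | $M$ at most | $\mathbb E\,b$ when $\Delta^*=0$ |
|---|---|---|
| Boxes in $d$ numeric attributes | $n^{2d}$ | $O((d\ln n)^{5/2}\sqrt n)$ |
| Conjunctions testing at most $k$ of $m$ categorical attributes | $n(m+1)^k$ | $O((k\ln(m+1)+\ln n)^{5/2}\sqrt n)$ |
| All conjunctions over $m$ categorical attributes | $n2^m$ | $O((m+\ln n)^{5/2}\sqrt n)$ |

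Table 1. Bounds on chance borders, for fixed $\eta$ and arbitrary attribute values.

Imposing a minimum support or confidence only deletes border points, so these upper bounds continue to hold.

Label noise alone does not make the border short. Take $n$ even, prefixes as covers, $p_i=0.9$ in the first half, and $p_i=0.1$ in the second. The prefix ending at $s>n/2$ is sc-optimal if three independent events occur:

- the first half has support at least $0.4n$ (probability at least $1/2$, by Markov's inequality);
- $Y_s=1$ (probability $0.1$);
- every running average of $Y_{s+1},Y_{s+2},\dots$ is below $0.4$ (probability at least $3/4$, by the maximal inequality for averages of i.i.d. variables).

So $\mathbb E\,b=\Omega(n)$ here, and some dependence on $\Delta^*$ is unavoidable.

## 4. Long Borders Without Association

### 4.1 Definition

We now build data-sets that attain the area law. The rules are all conjunctions of attribute/value tests. Assume that

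$$n\ge c_1,\qquad m\ge c_1\ln n\ln\ln n,\qquad m^5\le\eta n, \tag{6}$$

and put $k=\lfloor c_0m\rfloor$. Here $c_0\le1/2$ is a small absolute constant, and $c_1$ is a large one chosen afterwards. In particular, $k\ge4$.

A *pair* consists of two records with label probabilities $\eta$ and $1-\eta$. A *block* is a set of pairs. The *deficit* of a set of records is half its size minus its support. For a block of $\ell$ pairs, the deficit is a symmetric integer variable with variance $2v\ell$, where $v=\eta(1-\eta)$.

Let $R=2^g$ be the least power of two with $2vR\ge k^2$. Let $J$ be the largest integer with $2^JR\le n/(4m)$. For $-g\le j\le J$, a block of *level* $j$ has $2^jR$ pairs, and $\sigma_j=2^{j/2}\sigma_0$ denotes the standard deviation of its deficit. These choices give

$$k\le\sigma_0<\sqrt2\,k,\qquad R\ge\frac{k^2}{2\eta},\qquad\sigma_J^2\ge\frac{\eta n}{8m}\ge k^4. \tag{7}$$

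It follows that $J\ge1$ and $2^J=\sigma_J^2/\sigma_0^2\ge\sigma_J/2$. For $0\le j\le J$, put

$$a_j=\min\Bigl\{\frac{2^j+(3/2)^j}2,\ \frac{\sigma_j}4\Bigr\}.$$

This sequence is strictly increasing, with $a_0=1$ and $a_J=\sigma_J/4$. Call a block of level $j$ *useful* if its deficit lies in

$$I_j=\begin{cases}\{0\}&j<0,\\ [\,a_{j+1}-a_j,\ a_j+1)&0\le j<J,\\ [\,\sigma_J/8,\ a_J+1)&j=J.\end{cases}$$

Let $\rho_j$ be the probability of this event.

The data-set contains $\lceil\rho_j^{-1}\ln(100(|j|+1)^2)\rceil$ blocks of each level $j<J$, and $4096k$ blocks of level $J$, all disjoint. The remaining records form the *core*. They are arranged in pairs, with one extra record of probability $1/2$ if $n$ is odd. Each block has a binary attribute indicating membership in it, and any other attributes are constant.

The non-empty covers are then the single blocks and the *main covers*, which consist of the core together with any set of blocks. Every cover has expected confidence $1/2$.

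### 4.2 Theoretical Implications

We first check that the construction fits, using an estimate proved in Appendix A.

LEMMA 4.1: If the deficit $Z$ of a block has standard deviation $\sigma$, then $\Pr(Z=z)\ge1/(64\max\{\sigma,1\})$ for every integer $z$ with $|z|\le\sigma/2$.

LEMMA 4.2: There are at most $m$ blocks, and the core has at least $n/2$ records. With probability at least $1/3$, all of the following hold:

(1) every level $j<J$ has a useful block;

(2) level $J$ has at least $k$ useful blocks, and at least $k$ blocks with deficit in $-I_J$;

(3) the core has deficit at most 0.

Proof: All integers in $I_j$ lie in $[0,\sigma_j/2]$, since $\sigma_j\ge4$ for $j\ge0$. For $0\le j<J$, the number of these integers is at least

$$2a_j-a_{j+1}\ge\min\{(3/2)^j/4,\ \sigma_j/8\},$$

as one sees by considering which term attains the minimum in $a_j$. For $j=J$, it is at least $\sigma_J/8$. Lemma 4.1 now gives $\rho_J\ge1/512$ and

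$$\rho_j^{-1}\le512\bigl(1+k\beta^{|j|}\bigr)\quad\text{for }-g\le j<J,\qquad\text{where }\beta=2\sqrt2/3<1.$$

Since $g+J\le\log_2n$, there are $O(k+\ln n\ln\ln n)$ blocks. This is at most $m$ for suitable $c_0$ and $c_1$. Each block has at most $n/(2m)$ records, so at least $n/2$ remain for the core.

Condition (1) fails with probability at most $\sum_j1/(100(|j|+1)^2)<0.03$. Each count in (2) is binomial with mean at least $8k$. By Chebyshev's inequality, it is below $k$ with probability at most $8/(49k)<0.05$. Condition (3) is independent of the others and has probability at least $1/2$ by symmetry. All three hold with probability at least $0.87/2$. □

The useful blocks of levels $0$ through $J$ will act as a binary counter that steps through consecutive values of gain. Those of negative level will supply ties at each value. The argument must also prevent the many blocks that are not useful from spoiling these rules, so we apply the counter to extremal covers of the whole family.

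LEMMA 4.3: If conditions (1)–(3) of Lemma 4.2 hold, then $b\ge(K-1)(R-1)$, where $K=k\sigma_J/8$.

Proof: Select one useful block at each level below $J$, and $k$ useful blocks at level $J$. Let

$$\operatorname{gain}(A)=\operatorname{sup}(A)-|A|/2,$$

and let $G$ be the largest gain of a main cover. Conditions (2) and (3) give $G\ge K$.

Call $G-\operatorname{gain}(A)$ the *loss* of a main cover $A$. It is the sum of the positive deficits of blocks in $A$, plus the absolute values of the negative deficits of blocks outside $A$. In particular, it is a non-negative integer. For integers $t\ge0$, let $f(t)$ be the largest value of $|A|/2$ over main covers with loss at most $t$. We claim that

$$f(t)\ge f(t-1)+R\qquad\text{for }1\le t<K. \tag{8}$$

Let $A$ attain $f(t-1)$. Its loss is below $K$, so it omits a selected block of level $J$. Let $j\ge0$ be the lowest non-negative level at which $A$ omits a selected block. Add that block to $A$, and remove the selected blocks of levels $0,\dots,j-1$. The number of pairs grows by $2^jR-(2^j-1)R=R$. If $z_0,\dots,z_j$ are the deficits of the blocks involved, then

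$$z_j<a_j+1=2+\sum_{i=0}^{j-1}(a_{i+1}-a_i)\le2+\sum_{i=0}^{j-1}z_i.$$

Deficits are integers, so the loss grows by at most 1. This proves (8).

Now fix an integer $t$ with $1\le t<K$, and take a cover attaining $f(t)$. Its loss is exactly $t$ by (8). By maximality, it contains every block of deficit zero. The selected blocks of negative level have $1,2,\dots,R/2$ pairs, so for each integer $0\le r\le R-2$ we can remove some of them totalling $r$ pairs. The resulting cover $A_{t,r}$ satisfies

$$\operatorname{gain}(A_{t,r})=G-t>0,\qquad\operatorname{sup}(A_{t,r})=f(t)-r+G-t.$$

Suppose that $B$ dominates $A_{t,r}$. Then $\operatorname{sup}(B)>n/4$, so $B$ is not a single block and must be a main cover. We have

$$\operatorname{gain}=\operatorname{sup}\cdot\Bigl(1-\frac1{2\operatorname{conf}}\Bigr),$$

which is strictly increasing in both arguments wherever it is positive. So $B$ has loss $t-i$ for some integer $i\ge1$. By (8),

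$$\operatorname{sup}(B)\le f(t)-iR+G-t+i\le f(t)-(R-1)+G-t<\operatorname{sup}(A_{t,r}),$$

a contradiction. Every $A_{t,r}$ is therefore sc-optimal. Different choices of $(t,r)$ differ in gain or in support, so they give different border points. □

THEOREM 4.4: For $0<\eta\le1/2$ and $n,m$ satisfying (6), there is a data-set with $n$ records, $m$ binary attributes, and independent labels with probabilities in $[\eta,1-\eta]$, such that for conjunctive rules

(1) $\Delta^*=0$ and $\mathbb E\operatorname{area}=O(\sqrt{\eta nm})$, and

(2) $b=\Omega(m^{5/2}\sqrt{n/\eta})$ with probability at least $1/3$.

On these data-sets, Theorem 3.5 is tight up to an absolute constant.

Proof: Claim (2) follows from Lemmas 4.2 and 4.3 together with (7). For claim (1), every cover has expected confidence $1/2$, so $\Delta^*=0$. A paired record has variance at most $\eta$. The extra record, if present, contributes $1/4$ and occurs only in covers of size at least $n/2$. Hence Lemma 3.6 applies with $\nu=2\eta$. By (6), we have $L=O(m)$ and $m^2\le\sqrt{\eta nm}$, which gives the bound on area. Together, the claims give $\mathbb E\,b=\Omega(\eta^{-1}L^2(1+\mathbb E\operatorname{area}))$. □

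### 4.3 Implications for Conjunctions Under Random Labels

When $\eta=1/2$, every label in the construction is a fair coin. This answers the second part of the border length problem.

THEOREM 4.5: Let $n$ be sufficiently large and $m\ge c_1\ln n\ln\ln n$. Among data-sets with $n$ records and $m$ categorical attributes, labeled by independent fair coins, the largest expected length of the border of conjunctive rules is

$$\Theta\bigl(\min\{n,\ m^{5/2}\sqrt n\}\bigr).$$

Binary attributes suffice to attain this order.

Proof: The upper bound follows from $b\le n$ and Theorem 3.7, since $\Delta^*=0$ and $L=O(m)$. For the lower bound, apply Theorem 4.4 with $\eta=1/2$ and $\min\{m,\lfloor(n/2)^{1/5}\rfloor\}$ attributes. This choice satisfies (6) for large $n$. Make any remaining attributes constant. □

By Table 1, the expected length under fair-coin labels is $o(n)$ whenever $m=o(n^{1/5})$, whatever the attribute values. With on the order of $n^{1/5}$ suitably chosen binary attributes, it is already a constant fraction of $n$.

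## 5. Conclusions

For independent labels with probabilities in $[\eta,1-\eta]$, we have bounded the expected length of the support/confidence border by $O(\eta^{-1}\ln^2(nM))$ times one plus its expected area, and shown that this factor cannot be improved. A sufficiently large expected length thus implies real association. For fair-coin labels and conjunctions over $m\ge c_1\ln n\ln\ln n$ attributes, chance alone can account for a length of order $\min\{n,m^{5/2}\sqrt n\}$, and no more.

These results concern orders of growth in the worst case over attribute values. The constant in Theorem 3.5 is too large to give a usable significance threshold for data-sets of the size studied in [1]. The exact order for fewer than $c_1\ln n\ln\ln n$ attributes is left open.

## References

[1] Bayardo, R. J. and Agrawal, R. 1999. Mining the Most Interesting Rules. In *Proc. of the Fifth ACM SIGKDD Int'l Conf. on Knowledge Discovery and Data Mining*, 145-154.

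[2] Beier, R.; Röglin, H.; Rösner, C.; and Vöcking, B. 2023. The Smoothed Number of Pareto-Optimal Solutions in Bicriteria Integer Optimization. *Mathematical Programming*, 200:319-355.

[3] Beier, R. and Vöcking, B. 2004. Random Knapsack in Expected Polynomial Time. *Journal of Computer and System Sciences*, 69(3):306-329.

[4] Belloni, A.; Fang, E. X.; and Shen, S. 2024. *Anti-Concentration Inequalities for the Difference of Maxima of Gaussian Random Vectors*. arXiv:2408.13348.

[5] Brunsch, T. and Röglin, H. 2015. Improved Smoothed Analysis of Multiobjective Optimization. *Journal of the ACM*, 62(1). arXiv:1111.1546.

[6] Haraguchi, K.; Yagiura, M.; Boros, E.; and Ibaraki, T. 2008. A Randomness Based Analysis on the Data Size Needed for Removing Deceptive Patterns. *IEICE Transactions on Information and Systems*, E91-D(3):781-788.

[7] Harris, T. E. 1960. A Lower Bound for the Critical Probability in a Certain Percolation Process. *Proc. of the Cambridge Philosophical Society*, 56:13-20.

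[8] Lopes, M. and Bontempi, G. 2014. On the Null Distribution of the Precision and Recall Curve. In *Proc. of ECML PKDD 2014*.

[9] O'Donnell, R.; Servedio, R. A.; and Tan, L.-Y. 2019. Fooling Polytopes. In *Proc. of the 51st ACM Symp. on Theory of Computing*. arXiv:1808.04035.

[10] Talagrand, M. 1996. How Much Are Increasing Sets Positively Correlated? *Combinatorica*, 16(2):243-258.

## Appendix A

We prove Lemma 4.1. The support of a block is a sum of independent bits, so its distribution is log-concave. The deficit $Z$ is therefore unimodal as well as symmetric, and $\Pr(Z=z)$ is non-increasing in $|z|$.

If $\sigma<1$, only $z=0$ is at issue. Chebyshev's inequality gives $\Pr(|Z|\le1)\ge3/4$, so $\Pr(Z=0)\ge1/4$.

If $\sigma\ge1$, then $\mathbb EZ^4\le4\sigma^4$ by (2). The Paley–Zygmund inequality applied to $Z^2$ gives $\Pr(|Z|>\sigma/2)\ge9/64$. Markov's inequality applied to $Z^4$ gives $\Pr(|Z|>4\sigma)\le1/64$. By symmetry,

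$$\Pr(\sigma/2<Z\le4\sigma)\ge1/16.$$

This range contains at most $4\sigma$ integers, so one of them has probability at least $1/(64\sigma)$. Every integer $z$ with $|z|\le\sigma/2$ is at least as likely. □
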